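# High-Occupancy Toll Lanes: PPAD-Complete Equilibria and Near-Optimal Design with a Capacity Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study the complexity of predicting and designing high-occupancy toll (HOT) lanes on a highway with many entrances and exits, in the model of Zhang, Yang and Wu. Toll lanes alone and carpool lanes alone have equilibria that solve convex programs. We prove that their combination is PPAD-complete at inverse polynomial accuracy. This holds with identical linear segments, two values of time, and free two-person carpools. We then give a polynomial-time approximation scheme for the design problem. It assumes BPR latencies of fixed degree, a fixed number of occupancy levels, bounded preference densities, per-person tolls that do not rise with occupancy, and capacity shares bounded away from zero and one. The scheme may adjust each segment's HOT capacity share by at most ε. It returns designs with exact Wardrop equilibria that approximate, additively, every attainable combination of travel time, driving time, revenue and total cost. Unless P = NP, the capacity tolerance cannot be removed, and the running time cannot also be polynomial in 1/ε and the density bound.

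## 1 Introduction

A high-occupancy toll lane can be entered in two ways: by paying, or by sharing a car. On a long highway these decisions are made at different scales. A traveler picks a lane on each segment, but forms a carpool once for the whole trip. The toll on one segment therefore changes the number of vehicles on other segments.

Zhang, Yang and Wu [1] model this interaction for travelers who differ in value of time and in carpool disutility. Their aim is to choose tolls and lane capacity optimally. For five segments of California's I-880, they enumerate a grid of toll vectors and compute an equilibrium for each. The grid grows exponentially with the number of segments, and they give no complexity bound for the equilibrium step. They leave design with combined objectives for future research. We ask whether prediction and design can be done efficiently on a highway of any length.

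The first part (Sec. 3) concerns prediction. We prove that finding an ε-equilibrium at given tolls is PPAD-complete for inverse polynomial ε (Theorem 1). The hard instances are straight highways with identical linear segments, two toll levels, two values of time, and free two-person carpools. Removing either the option to pay or the option to carpool makes the problem convex.

The second part (Sec. 4) concerns design. We assume BPR latencies of fixed degree, a fixed number of occupancy levels, bounded preference densities, per-person tolls that do not rise with occupancy, and capacity shares bounded away from zero and one. For fixed ε, we compute in polynomial time a list of designs, each with an exact equilibrium (Theorem 2). The tolls obey the authority's rules on each segment, and the capacity shares are within ε of permitted values. Every equilibrium of every permitted design is matched by a list entry in all four objectives of [1], with error at most ε times the total travel time on the unmanaged highway. One computation thus approximates each optimum and the entire Pareto front. The guarantee concerns the listed equilibrium, and a design may have others.

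Theorem 3 shows that the tolerance is needed. With capacity shares held exactly fixed, minimizing vehicle driving time is NP-hard to approximate within any constant factor below 3/2.

*Related Literature.* Wardrop equilibria with common separable latencies minimize a convex potential [2], also when values of time differ [3]. Recent exact methods for toll design rely on this potential [4]. Klimm and Warode [5] proved that multi-class Wardrop equilibrium is PPAD-complete, and Griesbach et al. [6] proved hardness on parallel links. Both constructions give different classes different latency functions. In Theorem 1 all travelers face the same latencies and have fixed routes. We reduce from the Pure-Circuit problem of Deligkas et al. [7] and, like them, implement its gates by thresholds.

Equilibrium models of carpooling go back at least to Daganzo [8], and pricing on a single road with carpool lanes is studied in [9, 10]. Tolling a subset of links is NP-hard in general networks [11, 12]. Without congestion, pricing the segments of a line for revenue is the *highway problem*. It is strongly NP-hard [13] and has an approximation scheme [14].

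Our dynamic program remembers the positions of the most recent units of price, an idea used by Guruswami et al. [15] for the highway problem with bounded budgets. Rounding objective values to obtain a Pareto front is also standard [16]. The new difficulty is that an equilibrium condition must hold on every segment, and it depends on tolls and congestion both upstream and downstream. To our knowledge, Theorem 2 is the first polynomial-time global guarantee for multi-segment HOT design with endogenous carpooling.

## 2 The model

We use the multi-segment model of [1], with the latency functions of its case study. A highway has segments $e\in[E]$. For each interval $I\subseteq[E]$, a population of nonatomic agents with demand $D^I$ travels along $I$. The demand on segment $e$ is $d_e=\sum_{I\ni e}D^I>0$.

An agent has a value of time $\beta$ and a disutility $\gamma_m$ for each occupancy level $m\in[M]$, with $\gamma_1=0$. Preferences lie in a bounded box common to all populations. We choose the units of money and time so that $(\beta,\gamma_2,\dots,\gamma_M)\in[0,1]^M$. Each distribution is given as a finite list of types or as a *histogram*, meaning a finite mixture of uniform distributions on boxes. All data are rational, and $N$ denotes the input length.

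A *design* gives each segment a HOT capacity share $\rho_e\in(0,1)$ and per-person tolls
$$p_{e,1}\ge p_{e,2}\ge\dots\ge p_{e,M}\ge0 .$$
In the notation of [1], $p_{e,m}=\tau_{e,m}/m$.

An agent chooses one occupancy level $m$ and a lane $a_e\in\{\mathrm o,\mathrm h\}$, ordinary or HOT, on each $e\in I$. It contributes $1/m$ to the vehicle flow $x_{a_e,e}$. Agents of the same type may act differently. The latencies have the Bureau of Public Roads (BPR) form
$$\ell_{\mathrm o,e}=T_e+\alpha_e\Big(\frac{x_{\mathrm o,e}}{1-\rho_e}\Big)^b,\qquad \ell_{\mathrm h,e}=T_e+\alpha_e\Big(\frac{x_{\mathrm h,e}}{\rho_e}\Big)^b, \tag{1}$$
with $T_e\ge0$ and $\alpha_e>0$. The positive integers $b$ and $M$ are fixed. The agent's cost is
$$\gamma_m+\sum_{e\in I}\big(\beta\,\ell_{a_e,e}+p_{e,m}\mathbf 1_{a_e=\mathrm h}\big).$$
Write $\delta_e=\ell_{\mathrm o,e}-\ell_{\mathrm h,e}$. A best response chooses $m$ to minimize
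$$\gamma_m+\sum_{e\in I}\min\{\beta\delta_e,\;p_{e,m}\}, \tag{2}$$
and takes a cheapest lane on each segment.

Let $w_e=\alpha_ed_e^{\,b}$ be the congestion delay when everyone drives alone and no toll is charged, and let $w(I)=\sum_{e\in I}w_e$. The total travel time on this unmanaged highway is
$$U=\sum_e d_e(T_e+w_e).$$

**Definition 1.** A strategy profile is an *ε-equilibrium* if almost every agent in each population $I$ has cost within $\varepsilon(1+w(I))$ of its best response. It is a *Wardrop equilibrium* if this holds with $\varepsilon=0$.

The factor $1+w(I)$ measures what is at stake on the trip: the largest carpool disutility plus the congestion delay. A Wardrop equilibrium always exists, since action sets are finite and costs are continuous [17]. We do not assume uniqueness.

The four objectives of [1] are total agent travel time, total vehicle driving time, toll revenue, and total agent cost. We collect them in a vector $F\in\mathbb R^4$.

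## 3 Complexity of equilibrium computation

We first recall why each half of a HOT lane is easy. Assume $\beta>0$.

If carpooling is impossible, dividing each agent's cost by $\beta$ gives the usual convex potential. Suppose instead that $M=2$, carpools ride free, and solo drivers are barred from the HOT lane. When $y$ agents carpool on segment $e$, they save the time
$$\varphi_e(y)=\max\{0,\ \ell_{\mathrm o,e}(d_e-y)-\ell_{\mathrm h,e}(y/2)\},$$
which is nonincreasing in $y$. Equilibria then minimize the convex function $\int_{\text{carpoolers}}\gamma_2/\beta-\sum_e\int_0^{y_e}\varphi_e$.

With both options, influence can run in one direction only. A toll payer who joins a carpool changes $\delta_e$, although that decision does not respond to small changes in $\delta_e$. The next lemma turns this asymmetry into an arbitrary pattern of influence.

Call an instance *simple* if it has finitely many types and satisfies the following conditions:

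- $M=2$, $b=1$, and $\rho_e=1/2$ for all $e$;
- all segments have the same latency functions;
- carpools ride free and the solo toll takes two values;
- the value of time takes two values.

**Lemma 1.** *Let $Z\in\mathbb Z^{n\times n}$ and $t\in\mathbb Z^n$, and put $L=\max\{n,\ \sum_{h,g}|Z_{hg}|,\ \max_h|t_h|\}$. In time polynomial in $L$, one can construct a simple instance, $n$ distinguished groups of agents, and $\varepsilon\ge1/\mathrm{poly}(L)$ with the following property. In every ε-equilibrium, the carpool shares $y\in[0,1]^n$ of these groups satisfy*
$$(Zy)_h\ge t_h+8\ \Rightarrow\ y_h=1,\qquad (Zy)_h\le t_h-8\ \Rightarrow\ y_h=0. \tag{3}$$

**Theorem 1.** *Given an instance with finitely many types, a design, and $\varepsilon>0$, finding an ε-equilibrium is PPAD-complete. It is PPAD-hard even for simple instances with $1/\varepsilon$ polynomial in $E$.*

We give the idea here and the full proofs in Appendix A. The obstacle is that a trip affects every segment it crosses. We pair the segments into blocks and add local travelers who hold the sum of the two time savings in each block nearly constant. A traveler with a low value of time then crosses a whole block with almost no net effect. A trip from the middle of one block to the middle of another acts as a wire between them. Travelers with a high value of time add signals and transmit them in one direction.

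## 4 Optimal design of toll price and HOT capacity

### 4.1 An approximation scheme

**Assumption 1.** There are constants $\rho_0\in(0,1/2]$ and $\kappa$ such that:

(a) On each segment, the authority chooses $(\rho_e,p_e)$ from a nonempty menu $\mathcal A_e$, given as a finite union of rational polyhedra. All shares in the menu lie in $[\rho_0,1-\rho_0]$, and all its toll vectors are nonnegative and nonincreasing in occupancy.

(b) Each population has a histogram distribution with density at most $\kappa$ on $[0,1]^M$.

A design chosen from these menus is *admissible*. Menus can express toll caps, price grids, whole numbers of lanes, and the I-880 rule $p_e=(\tau_e,\tau_e/4,0)$. A common share chosen from a finite set, as in the case study of [1], is handled by one run for each value. From now on, $O(\cdot)$ hides constants that depend only on $M,b,\rho_0,\kappa$. We put $\bar\omega=\rho_0^{-b}$.

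We avoid computing equilibria by treating the time savings as decision variables.

**Definition 2.** A *plan* specifies, for each segment, a pair $(\rho_e,p_e)\in\mathcal A_e$, a target $\delta_e\in[0,\bar\omega w_e]$, and thresholds $\theta_e\in[0,1]^M$ such that
$$p_{e,m}\ge\theta_{e,m}\delta_e,\quad\text{with equality if }\theta_{e,m}<1 .$$
In the *profile of the plan*, each agent chooses $m$ by (2) using the targets, and takes the HOT lane on $e$ exactly when $\beta>\theta_{e,m}$. The plan's objectives $F$ and *residuals* $r_e=\ell_{\mathrm o,e}-\ell_{\mathrm h,e}-\delta_e$ are evaluated at this profile.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(a) For every Wardrop equilibrium of an admissible design, there is a plan with zero residuals and the same objectives.*

*(b) Suppose a plan has $|r_e|\le\lambda w_e$ for all $e$, where $(2M)^b\lambda\le\rho_0/2$. Changing each share by at most $(2M)^b\lambda$ makes its profile a Wardrop equilibrium, and changes each objective by $O(\lambda)U$.*

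It remains to search over plans with small residuals. Fix $\eta=1/K$ for a positive integer $K$. For $m<M$, define
$$a_{e,m}(\beta)=\min\{\beta\delta_e,p_{e,m}\}-\min\{\beta\delta_e,p_{e,m+1}\}.$$
This is the saving on segment $e$ from one more occupant. It is nonnegative and nondecreasing in $\beta$.

A *signature* of a plan on segment $e$ consists of:

- closed grid intervals of length $\eta$ that contain $\rho_e$, $\delta_e/w_e$, and each $\theta_{e,m}$, where the grid for $\rho_e$ starts at $\rho_0$ and the others start at $0$;
- for each $k\in\{0,\dots,K-1\}$ and $m<M$, an integer $n_{e,k,m}\in\{0,\dots,EK-1\}$ such that
$$n_{e,k,m}\,\frac\eta E\ \le\ \min\{1,a_{e,m}(k\eta)\}\ \le\ (n_{e,k,m}+1)\,\frac\eta E. \tag{4}$$

Suppose every segment has a signature. Fix $(k,m)$ and let $S_e=\sum_{e'\le e}n_{e',k,m}$. Place $\lfloor S_e/E\rfloor-\lfloor S_{e-1}/E\rfloor$ *marks* on segment $e$. Each mark stands for a saving of $\eta$.

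The *view* at $e$ records three things for every $(k,m)$: the remainder $S_e\bmod E$, the positions of the last $K$ marks at or before $e$, and the positions of the first $K$ marks after $e$. A list is shorter if there are fewer marks.

**Lemma 3.** *Suppose Assumption 1 holds. The following can be done in time polynomial in $N$ and $K$.*

*(a) Decide whether a given signature is attained on segment $e$, and if so find $(\rho_e,p_e,\delta_e,\theta_e)$ attaining it.*

*(b) From the signature and view at $e$ alone, compute a number $\hat r_e$ and a vector $\hat F_e$ with $\|\hat F_e\|_\infty=O(d_e(T_e+w_e))$. For a constant $C=O(1)$, every plan and every choice of its signatures satisfy*
$$|\hat r_e-r_e|\le C\eta w_e\quad\text{for all }e,\qquad \Big\|\sum_e\hat F_e-F\Big\|_\infty\le C\eta U .$$

**Theorem 2.** *Fix $M,b,\rho_0,\kappa$, and suppose Assumption 1 holds. Given $0<\varepsilon\le\rho_0/2$, one can compute in time $N^{O(1/\varepsilon^2)}$ a list of designs, each with a strategy profile, such that:*

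1. *Each profile is an exact Wardrop equilibrium of its design.*
2. *Each design is obtained from an admissible design by changing every capacity share by at most $\varepsilon$ and leaving the tolls unchanged.*
3. *For every admissible design and every Wardrop equilibrium of it, with objectives $F^*$, some entry has objectives $F$ with $\|F-F^*\|_\infty\le\varepsilon U$.*

*The adjusted shares are returned as algebraic numbers of degree at most $2b$.*

The reason is that occupancy choices saturate. Once the saving from another occupant exceeds the largest disutility, its size no longer matters. Only the nearest $K$ marks on each side of a segment therefore affect its traffic, however long the trips are. There are polynomially many views, and plans with small residuals correspond to paths through them.

The list approximates the Pareto front and the optimum of any Lipschitz combination of the four objectives. With singleton menus, it also bounds all equilibria of a proposed design. We record two more consequences.

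**Corollary 1.** *Fix $M,b,\rho_0$ and $\varepsilon>0$.*

*(a) Under Assumption 1 with fixed $\kappa$, consider agent travel time, vehicle driving time, or total cost. In polynomial time one can find a design, admissible up to $\varepsilon$ in each share, with a Wardrop equilibrium whose objective is at most $1+\varepsilon$ times the infimum over admissible designs and their equilibria.*

*(b) For any design with shares in $[\rho_0,1-\rho_0]$, an ε-equilibrium can be found in polynomial time. No density bound is needed.*

Part (b) shows that the accuracy in Theorem 1 cannot be made constant unless PPAD is solvable in polynomial time.

### 4.2 Limits of approximation

**Theorem 3.** *Let $M=2$ and $b=1$, and let every admissible share equal $1/2$.*

*(a) There is an absolute constant $\kappa$ for which, under Assumption 1, minimizing equilibrium vehicle driving time over admissible designs is NP-hard to approximate within any constant factor below $3/2$. This holds for every rule that selects an equilibrium.*

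*(b) Unless P = NP, the guarantee of Theorem 2 cannot be achieved in time polynomial in $N$, $\kappa$ and $1/\varepsilon$, even for revenue alone with free carpools.*

Part (a) uses two-point toll menus and latency coefficients of exponential magnitude. Theorem 2 permits both.

## 5 Concluding remarks

Letting solo drivers buy access to a carpool lane turns a convex equilibrium problem into a PPAD-complete one. Under Assumption 1, near-optimal design is still possible in polynomial time, for all four objectives together, once the capacity split can be adjusted slightly.

The exponent in Theorem 2 is large, so the algorithm is not yet a practical replacement for enumeration on five segments. We also do not optimize the worst equilibrium of a design. A faster scheme, worst-case design, and networks with route choice remain open.

## A Proof of Results

### Proof of Lemma 1

We work in convenient units and normalize at the end. Both lanes have latency $2x$, so $\delta_e=2(x_{\mathrm o,e}-x_{\mathrm h,e})$. Values of time are $1$ (*low*) and $4$ (*high*). Each segment is *cheap* or *dear*, according to its solo toll. Put $Q=5L^3$.

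**The highway.** Block $j$ consists of segments $2j-1$ and $2j$. For each $g\in[n]$, lay out a stretch of consecutive blocks:

- an input block $\mathrm{in}(g)$, of type (dear, cheap), with label $g$;
- an output block $\mathrm{out}(g)$, of type (cheap, dear), with no label;
- for each $h$, a run of $|Z_{hg}|$ copy blocks with label $h$, of type (dear, cheap) if $Z_{hg}>0$ and (cheap, dear) otherwise.

After the last stretch, append labeled blocks of type (cheap, cheap) until every label occurs exactly $Q$ times.

**The agents.** There are four kinds of groups. Here $W$ is the total mass of the first three kinds.

| Group | Value of time | Mass | Trip |
|---|---|---|---|
| Player $g$ | high | $1$ | $\mathrm{in}(g)$ and the first segment of $\mathrm{out}(g)$ |
| Adder $g$ | high | $8L$ | $\mathrm{out}(g)$ and the copy blocks of stretch $g$ |
| Wire, one for each non-input block with a label $h$ | low | $8L$ | between the midpoints of that block and $\mathrm{in}(h)$ |
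| Balancer $j$ | low | $2W$ | block $j$ |

The players are the distinguished groups. Each segment also has *captives* of mass $20W$, who travel only on that segment, with $\beta=1$ and $\gamma_2=60W$. The solo toll is $60W$ on cheap segments and $240W$ on dear ones. The other disutilities are set below.

Consider a profile in which every agent is within
$$\nu=\frac1{256\,LE^2Q^2}$$
of its best response.

**Lane choices.** A segment carries mass at most $23W$, so $\delta_e\le46W$. Hence all captives drive alone in the ordinary lane, which gives $\delta_e\ge34W$. In particular $136W\le4\delta_e\le184W$. The following rules are therefore forced, each with a margin greater than $1$:

- carpools use the HOT lane;
- low solo drivers use the ordinary lane;
- high solo drivers pay exactly on cheap segments.

For a group $g$ with trip $I_g$, let $v_g\in\{0,1\}^E$ indicate the segments where its solo drivers use the ordinary lane. When a unit mass of the group starts carpooling, $\delta_e$ falls by $3$ on these segments and rises by $1$ on the rest of $I_g$. The change in $\delta$ is thus $-u_g$, where
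$$u_g=4v_g-\mathbf 1_{I_g}.$$

For a player, let $y_g$ be its carpooling mass. For every other group, let $y_g$ be its carpooling mass minus half its total mass. Let $\delta^0$ be the vector of time savings when all $y_g=0$ and the lane rules hold. Then
$$\xi:=\delta-\delta^0=-\sum_gy_gu_g .$$

Put $c_h=t_h/(2Q)$ for player $h$, and $c_g=0$ for all other groups. Give group $g$ the disutility $\beta_g(v_g\cdot\delta^0+c_g)$ plus the tolls paid by one of its solo drivers. This number is positive because $v_g\ne0$, and it is polynomially bounded. The group's gain from carpooling is now $\beta_g(v_g\cdot\xi-c_g)$. Hence
$$v_g\cdot\xi-c_g>\nu\ \Rightarrow\ y_g\text{ is maximal},\qquad v_g\cdot\xi-c_g<-\nu\ \Rightarrow\ y_g\text{ is minimal}. \tag{5}$$

**Balancers.** Let $s_j=\xi_{2j-1}+\xi_{2j}$. This equals $-6$ times the variable of balancer $j$, plus other terms of total magnitude at most $6W$. If $s_j>\nu$, then (5) sets that variable to $W$, so $s_j\le0$, a contradiction. The other sign is symmetric. Thus $|s_j|\le\nu$.

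For $v\in\mathbb R^E$, write $\tilde v_j=v_{2j-1}-v_{2j}$, and put $q=\tilde\xi$. The identity
$$2\,v\cdot\xi=\tilde v\cdot q+\sum_j(v_{2j-1}+v_{2j})s_j \tag{6}$$
gives $|2v_g\cdot\xi-\tilde v_g\cdot q|\le E\nu$ for every group.

**Wires and adders.** Call these groups *helpers*, and let $\mathbf e_j$ be the unit vector of block $j$. The layout gives:

- for a balancer, $\tilde u=0$;
- for a wire between blocks $j<j'$, $\tilde v=\mathbf e_{j'}-\mathbf e_j$ and $\tilde u=3\tilde v$;
- for adder $g$, $\tilde u=4\tilde v$, where $\tilde v$ is $-1$ on $\mathrm{out}(g)$ and $\operatorname{sign}(Z_{hg})$ on the copy blocks of stretch $g$ with label $h$;
- for player $g$, $\tilde v=\mathbf e_{\mathrm{in}(g)}$ and $\tilde u=4\mathbf e_{\mathrm{in}(g)}-\mathbf e_{\mathrm{out}(g)}$.

Therefore
$$q=f-\sum_{\text{helpers}}y_g\tilde u_g,\qquad f:=\sum_{\text{players}}y_g\big(\mathbf e_{\mathrm{out}(g)}-4\mathbf e_{\mathrm{in}(g)}\big).$$

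Let $\mathcal K$ be the subspace orthogonal to all helper vectors $\tilde v_g$, and let $q^*$ be the orthogonal projection of $f$ onto $\mathcal K$. Write $f-q^*=\sum_{\text{helpers}}y_g^*\tilde u_g$. Every coordinate of this vector has magnitude at most $\|f\|_2\le5L$.

Among the helpers, only adder $g$ has a nonzero entry at $\mathrm{out}(g)$. So $|y_g^*|\le5L/4$ for adders. At a non-input labeled block, exactly one wire and at most one adder have nonzero entries. So $|y_g^*|\le10L/3$ for wires. Thus each $y_g^*$ lies in the helper's feasible range $[-4L,4L]$.

By (5), $(y_g^*-y_g)\,v_g\cdot\xi\le8L\nu$ for every helper. By (6), it follows that $(y_g^*-y_g)\,\tilde v_g\cdot q\le16LE\nu$. There are at most $E$ helpers, and $q-q^*=\sum_{\text{helpers}}(y_g^*-y_g)\tilde u_g$ is orthogonal to $q^*$. Hence
$$\|q-q^*\|_2^2=\sum_{\text{helpers}}(y_g^*-y_g)\,\tilde u_g\cdot q\le64LE^2\nu=\frac1{4Q^2}. \tag{7}$$

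**Players.** From here on, $y\in[0,1]^n$ denotes the players' variables. The space $\mathcal K$ has a basis $k_1,\dots,k_n$, where $k_h$ equals $1$ on blocks labeled $h$, equals $Z_{hg}$ on $\mathrm{out}(g)$, and is zero elsewhere. Write $q^*=\sum_hz_hk_h$. The equations $k_h\cdot q^*=k_h\cdot f$ read
$$Qz+ZZ^{\mathsf T}z=Zy-4y .$$
The right side has norm at most $5L$, and $ZZ^{\mathsf T}$ is positive semidefinite with norm at most $L^2$. So $\|z\|_2\le5L/Q$ and $\|ZZ^{\mathsf T}z\|_2\le1$. It follows that $|Qz_h-(Zy)_h|\le5$.

For player $h$ we have $2v_h\cdot\xi=q_{\mathrm{in}(h)}+s_{\mathrm{in}(h)}$ and $q^*_{\mathrm{in}(h)}=z_h$. By (7) and $|s_j|\le1/(2Q)$,
$$|2Q\,v_h\cdot\xi-(Zy)_h|\le6 .$$
If $(Zy)_h\ge t_h+8$, then $v_h\cdot\xi-c_h\ge1/Q>\nu$, and (5) gives $y_h=1$. The second implication in (3) is symmetric.

All numbers in the construction are polynomially bounded in $L$. After rescaling money and time so that preferences lie in $[0,1]^2$, an inverse polynomial $\varepsilon$ guarantees the accuracy $\nu$ used above. ∎

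### Proof of Theorem 1

**Hardness.** A Pure-Circuit instance has nodes $[n]$, each the output of exactly one gate. Each gate involves three distinct nodes. A solution assigns values in $\{0,1,\bot\}$ subject to these rules:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [7, Theorem 2.1].

For a NOR gate with inputs $i,j$ and output $h$, set $Z_{hi}=Z_{hj}=-32$ and $t_h=-16$. For a PURIFY gate with input $i$ and outputs $h,h'$, set $Z_{hi}=Z_{h'i}=32$, $t_h=8$ and $t_{h'}=24$. All other entries are zero. Apply Lemma 1, and read every share in $(0,1)$ as $\bot$.

By (3), every NOR gate is satisfied, and every PURIFY gate copies an input of $0$ or $1$. For an arbitrary input to a PURIFY gate, $y_i\ge1/2$ forces $y_h=1$, while $y_i\le1/2$ forces $y_{h'}=0$. So the assignment is a solution.

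**Membership.** Let $\zeta=\varepsilon/(2E+2)$. Given tentative flows $x\in\prod_e[0,d_e]^2$, compute the latencies. For each type, let $C_m$ be the value of (2). Choose level $m$ with probability proportional to $\max\{0,\ \zeta+\min_{m'}C_{m'}-C_m\}$. Then use the HOT lane on $e$ with probability $1/2+(\beta\delta_e-p_{e,m})/\zeta$, truncated to $[0,1]$. Let $\Phi(x)$ be the induced flows.

The occupancy weights sum to at least $\zeta$. So $\Phi$ is a polynomial-time computable self-map of a box, with a Lipschitz constant of polynomial bit length. Finding a point that such a map moves by at most a prescribed distance is in PPAD [18].

Every action used is within $(E+1)\zeta=\varepsilon/2$ of optimal at $x$. A prescribed distance of polynomial bit length ensures that it is within $\varepsilon$ of optimal at $\Phi(x)$. ∎

*Remark.* Hardness persists for strictly positive densities, as assumed in [1]. Spread each type over a box of side $\zeta'$, and add mass $\zeta'$ with uniform preferences to every population. Given an ε-equilibrium of this instance, remove the added mass and restore the original types. Costs change by at most $\zeta'\,\mathrm{poly}(L)$. For a suitable inverse polynomial $\zeta'$, the result is a $3\varepsilon$-equilibrium of the simple instance.

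### Proof of Lemma 2

(a) Use the equilibrium time savings as targets. If $\delta_e<0$, almost every agent avoids the HOT lane on $e$. Then (1) gives $\delta_e\ge0$, a contradiction. Also, (1) gives $\delta_e\le\bar\omega w_e$.

Since preferences have a density, almost every agent has a unique minimizer of (2). So occupancy choices in the plan agree with those in the equilibrium. If $\delta_e>0$, put $\theta_{e,m}=\min\{1,p_{e,m}/\delta_e\}$. Lane choices on $e$ then agree almost everywhere.

Suppose $\delta_e=0$. If $p_{e,m}>0$, put $\theta_{e,m}=1$. If $p_{e,m}=0$, choose $\theta_{e,m}$ to reproduce the equilibrium HOT mass of level $m$. This is possible because $\beta$ has no atoms. The agents so rearranged face equal latencies and pay nothing on $e$. Flows and objectives are therefore unchanged, and all residuals are zero.

(b) The profile of a plan is a best response to its targets. Hold this profile fixed. At least one lane of segment $e$ has vehicle flow at least $d_e/(2M)$, so
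$$\frac{\partial(\ell_{\mathrm o,e}-\ell_{\mathrm h,e})}{\partial\rho_e}=b\,w_e\left[\frac{(x_{\mathrm o,e}/d_e)^b}{(1-\rho_e)^{b+1}}+\frac{(x_{\mathrm h,e}/d_e)^b}{\rho_e^{\,b+1}}\right]\ge\frac{w_e}{(2M)^b}.$$
Some share within $(2M)^b\lambda$ of $\rho_e$ therefore makes the residual zero. These adjustments are independent across segments. After they are made, all actual time savings equal the targets, so the profile is an equilibrium.

On $[\rho_0/2,1-\rho_0/2]$, each latency has derivative $O(w_e)$ in $\rho_e$. Each objective thus changes by $O(\lambda)\sum_ed_ew_e=O(\lambda)U$. ∎

### Proof of Lemma 3

(a) Drop the index $e$. Suppose the interval for $\theta_m$ is $[j\eta,(j+1)\eta]$. A valid threshold in this interval exists exactly when
$$p_m\ge j\eta\delta,\qquad\text{and}\qquad p_m\le(j+1)\eta\delta\ \text{ if }j<K-1 .$$
Indeed, take $\theta_m=\min\{1,p_m/\delta\}$ when $\delta>0$, and the upper endpoint when $\delta=0$.

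Under these inequalities, $\min\{k\eta\delta,p_m\}$ equals $k\eta\delta$ for $k\le j$ and $p_m$ for $k>j$. Each $a_m(k\eta)$ is therefore linear in $(p,\delta)$. Condition (4) becomes a pair of linear inequalities, with the upper one omitted when $n_{k,m}=EK-1$. It remains to solve one linear program in $(\rho,p,\delta)$ for each polyhedron of the menu.

(b) **Saturation.** Define
$$A_{I,m}(\beta)=\min\Big\{1,\ \sum_{e\in I}a_{e,m}(\beta)\Big\}.$$
We claim that almost every agent chooses the level minimizing
$$\gamma_m-\sum_{m'<m}A_{I,m'}(\beta). \tag{8}$$
Without the truncation at $1$, this differs from (2) by a term independent of $m$. If some sum reaches $1$, let $m^*$ be the largest index at which it does. With or without truncation, each level $m\le m^*$ is worse than $m^*+1$ by at least $1+\gamma_m-\gamma_{m^*+1}$, which is positive almost surely. Comparisons among levels above $m^*$ are unaffected. This proves the claim.

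**Estimated savings.** Let $\hat A_{I,m}(k)$ be the minimum of $1$ and $\eta$ times the number of $(k,m)$-marks in $I$.

For $I\ni e$, the view at $e$ determines this number. If an unlisted mark lies in $I$, then all $K$ listed marks on that side lie in $I$, and the value is $1$. Otherwise it suffices to count listed marks.

The number of marks in $I$ differs from $\sum_{e\in I}n_{e,k,m}/E$ by less than one. Together with (4), this gives
$$|\hat A_{I,m}(k)-A_{I,m}(k\eta)|\le2\eta .$$
Let $\Delta_I(\beta)=\sum_{m<M}|A_{I,m}(\beta)-\hat A_{I,m}(\lfloor\beta/\eta\rfloor)|$. Each $A_{I,m}$ is nondecreasing with values in $[0,1]$, so rounding $\beta$ down to the grid changes it by at most $\eta$ in $L^1$. Hence
$$\int_0^1\Delta_I(\beta)\,d\beta\le3M\eta . \tag{9}$$

**Estimated choices.** On segment $e$, replace $\rho_e$, $\delta_e/w_e$ and the thresholds by the left endpoints of their intervals. Let each agent choose its level by (8) with $\hat A$ in place of $A$, and its lane by the rounded threshold.

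If the estimated and true levels differ, then some difference $\gamma_m-\gamma_{m'}$ with $m\ne m'$ lies in an interval of length at most $\Delta_I(\beta)$. This interval is determined by $I,\beta,m,m'$. For fixed $\beta$, the corresponding set of disutilities has volume at most $\Delta_I(\beta)$. By (9) and the density bound, levels differ for a fraction at most $3\kappa M^3\eta$ of each population.

If the levels agree, the lanes differ only when $\beta$ lies in one of the $M$ threshold intervals. This adds a fraction at most $\kappa M\eta$. Estimated and true choices on $e$ thus agree outside a mass $O(\eta)d_e$. By (1), the estimated latencies and the estimated residual $\hat r_e$ have error $O(\eta)w_e$.

**Estimated objectives.** Consider an agent with level $m$ on segment $e$. Let $\ell$ be the latency of its lane, and let $\pi$ be its payment. Thus $\pi=\theta_{e,m}\delta_e$ in the HOT lane and $\pi=0$ otherwise. Charge to $e$ the vector
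$$\Big(\ell,\quad \frac\ell m,\quad \pi,\quad \beta\ell+\pi+w_e\min\Big\{\frac{\gamma_m}{w(I)},\ \bar\omega\Big\}\Big).$$
In the true profile, level $m$ is at least as good as driving alone in (2), so $\gamma_m\le\bar\omega w(I)$. The true charges therefore sum to $F$.

Define $\hat F_e$ by integrating the same expression with the estimated choices, parameters and latencies. Every charge is $O(T_e+w_e)$. When the two choices agree, the two charges differ by $O(\eta)w_e$. The error on $e$ is thus $O(\eta)d_e(T_e+w_e)$, and these errors sum to $O(\eta)U$.

All estimates are sums of polynomially many integrals of affine functions over rational polytopes in the fixed dimension $M$. They can be computed exactly in polynomial time. ∎

### Proof of Theorem 2

Choose $\eta=1/K=\Theta(\varepsilon)$, with a sufficiently small implied constant.

**The graph.** Build layers $0,\dots,E$, whose nodes are all possible views. There are $K(M-1)$ pairs $(k,m)$, each with one remainder and at most $2K$ positions. So a layer has $(E+1)^{O(K^2)}$ nodes. The same bound holds for the number of signatures.

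In layer $0$, require zero remainders and empty backward lists. In layer $E$, require empty forward lists.

Take a view $V$ in layer $e-1$, a view $V'$ in layer $e$, and a signature attained on segment $e$. For each $(k,m)$, add $n_{e,k,m}$ to the remainder in $V$ and divide by $E$. Let $j$ be the quotient. Join $V$ to $V'$ by an arc labeled with this signature if, for every $(k,m)$:

- the remainder of this division is the remainder in $V'$;
- the backward list of $V'$ is obtained by appending $j$ copies of $e$ to that of $V$ and keeping the last $K$ entries;
- the forward list of $V$ is obtained by prepending $j$ copies of $e$ to that of $V'$ and keeping the first $K$ entries.

Consider a path through all layers. Induction from layer $0$ shows that its remainders and backward lists are those generated by its signatures. Induction from layer $E$ shows the same for its forward lists. Conversely, every sequence of attained signatures gives such a path.

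For each arc, compute $\hat r_e$ and $\hat F_e$ from its label and $V'$. Delete the arc if $|\hat r_e|>C\eta w_e$. Round each coordinate of $\hat F_e$ down to a multiple of $\eta U/E$. Partial sums along paths then take $O((EK)^4)$ values. Dynamic programming over nodes and partial sums finds every attainable total, with one path for each.

**The output.** For each retained path, Lemma 3(a) gives a plan with its signatures. By Lemma 3(b), this plan has $|r_e|\le2C\eta w_e$ on every segment. Adjust its shares by Lemma 2(b), and output the resulting design and profile. Properties 1 and 2 follow.

The set of agents with a given level and lane on a given segment is a union of polynomially many rational polytopes, since (2) is piecewise linear in $\beta$. The true flows are therefore rational and computable in polynomial time. Each adjusted share is the unique root in $(0,1)$ of the equation $\ell_{\mathrm o,e}-\ell_{\mathrm h,e}=\delta_e$. After clearing denominators, this equation has rational coefficients and degree at most $2b$. The total running time is $N^{O(1/\varepsilon^2)}$.

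**Coverage.** Take an equilibrium of an admissible design, with objectives $F^*$. Lemma 2(a) gives a plan with zero residuals and the same objectives. By Lemma 3(b), no arc of its path is deleted, and its rounded total is within $(C+1)\eta U$ of $F^*$.

The algorithm retains some path with the same rounded total. The plan for that path has objectives within $2(C+1)\eta U$ of $F^*$. Adjusting its shares adds $O(\eta)U$. This proves property 3. ∎

### Proof of Corollary 1

(a) On each segment, some lane has vehicle flow at least $d_e/(2M)$, and hence latency at least $(2M)^{-b}(T_e+w_e)$. So vehicle driving time is $\Omega(U)$, and agent travel time is at least as large.

Agents on $e$ with $\beta\le1/(4M\kappa)$ have mass at most $d_e/(4M)$. That lane therefore carries a mass at least $d_e/(4M)$ of agents with larger $\beta$, so total cost is also $\Omega(U)$. Apply Theorem 2 with accuracy a small constant multiple of $\varepsilon$, and take the best entry.

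(b) Partition $[0,1]^M$ into cubes of side $\zeta=\Theta(\varepsilon)$. Spread each population's mass uniformly within each cube. The resulting densities are at most $\zeta^{-M}$, which is a constant.

Apply Theorem 2 with singleton menus and accuracy $\zeta$. The list is nonempty because an equilibrium exists. Take any entry. Split each original type among actions in the proportions used by its population in its cube. This preserves all flows.

Restoring the original shares changes each latency by $O(\zeta)w_e$. Moving a type within its cube changes the cost difference between two actions by $O(\zeta)(1+w(I))$, because free-flow times cancel. The constants in these two bounds do not depend on the density bound. For a small enough ratio $\zeta/\varepsilon$, the result is an ε-equilibrium. ∎

### Proof of Theorem 3

We again normalize units at the end of each construction.

**(a)** We reduce from Subset Sum. We are given positive integers $a_1,\dots,a_n$ with $n\ge3$ and sum $A$, and an integer target $0\le S\le A$. Put $\mu=1/(8nA)$.

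The highway consists, in order, of a terminal segment, a test segment, $n$ item segments, a second test segment, and a second terminal segment.

| Segment | Latency of each lane | Permitted tolls $(p_1,p_2)$ |
|---|---|---|
| Item $i$ | $6x/n$ | $(1/n,\,0)$ or $((1+a_i/A)/n,\,0)$ |
| Test | $11x/\mu$ | $(20,\,2)$ |
| Terminal | $T+x$ | $(0,\,0)$ |

A design selects the items that have the higher toll. Let $\Sigma$ be their sum. Each group below has preferences uniform on the stated box.

| Group and trip | Mass | $\beta$ | $\gamma_2$ |
|---|---|---|---|
| Captives, on each item | $10$ | $[0,0.01]$ | $[30,31]$ |
| Slow, on each test | $7/4$ left, $1$ right | $[1,2]$ | $[30,31]$ |
| Fast, on each test | $1$ left, $7/4$ right | $[4,5]$ | $[30,31]$ |
| Left, on the left test and all items | $1$ | $[6,7]$ | unit interval centered at $19+\frac{S-1/2}{nA}$ |
| Right, on all items and the right test | $1$ | $[0.05,0.09]$ | unit interval centered at $1+\frac{S+1/2}{nA}$ |
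| Probe, on each test and its adjacent terminal | $\mu$ | $[0.8,0.9]$ | $[3,5]$ |

These boxes have fixed side lengths and lie in a fixed bounded set. So $\kappa$ is an absolute constant after normalization.

Consider any equilibrium. Captives, slow agents and fast agents never carpool. On an item segment, $\delta\le72/n$, so the captives use the ordinary lane. This gives $\delta\ge48/n$, so the left and right groups use the HOT lane. Carpooling saves them $1+\Sigma/(nA)$ over all the items.

On a test segment, $4\le\delta\le20$. Indeed, if $\delta>20$, all slow and fast agents use the HOT lane, which makes $\delta$ negative. If $\delta<4$, they all use the ordinary lane, which makes $\delta>4$.

It follows that the left group uses the HOT lane of its test at either occupancy, and saves $18$ there by carpooling. The right group uses the ordinary lane of its test at either occupancy, and saves nothing there. Their vehicle flows are therefore, respectively,
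$$\frac34-\frac{\Sigma-S+1/2}{2nA}\qquad\text{and}\qquad\frac34+\frac{S-\Sigma+1/2}{2nA}.$$

Define the *imbalance* of a test as the value of $x_{\mathrm o}-x_{\mathrm h}$ when slow agents use the ordinary lane, fast agents use the HOT lane, and the probe is omitted. The left and right imbalances are
$$\frac{\Sigma-S+1/2}{2nA}\qquad\text{and}\qquad\frac{S-\Sigma+1/2}{2nA}.$$
Each has magnitude at least $2\mu$.

If the imbalance is positive, then $\delta\ge10$. Otherwise all slow agents would use the ordinary lane, giving $x_{\mathrm o}-x_{\mathrm h}\ge\mu$ and $\delta\ge11$. If the imbalance is negative, then $\delta\le5$. Otherwise all fast agents would use the HOT lane, giving $\delta<0$.

A probe agent saves $\beta\delta-2$ by carpooling. This is at least $6$ in the first case and at most $2.5$ in the second. So the left probe carpools exactly when $\Sigma\ge S$, and the right probe exactly when $\Sigma\le S$.

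The two terminals thus carry total vehicle flow $\mu$ if $\Sigma=S$, and $3\mu/2$ otherwise. Vehicle driving time equals $T$ times this flow, plus a nonnegative term bounded independently of $T$. For any constant factor below $3/2$, a value of $T$ with polynomial bit length makes an approximation within that factor decide Subset Sum.

**(b)** In the highway problem, each of $n$ customers has an interval $I_c$ and a positive integer budget $v_c\le\bar v$. Prices $\pi\in\mathbb R^E_{\ge0}$ earn $\pi(I_c)=\sum_{e\in I_c}\pi_e$ from each customer with $\pi(I_c)\le v_c$. Computing the optimal revenue $R$ is NP-hard even for polynomially bounded $\bar v$ [13]. Interval matrices are totally unimodular, so some optimal prices lie in $\{0,\dots,\bar v\}$, and $R$ is an integer.

Take $T_e=0$ and $\alpha_e=1$. Carpools ride free, and solo tolls are unrestricted. Put $B=n+\bar v$, and choose an inverse polynomial $\nu>0$ with
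$$\nu\,\big(n\bar v+4EB(B+n)\big)\le\tfrac14 .$$
Customer $c$ becomes a unit mass on $I_c$, with preferences uniform on $[1,2]\times[v_c,v_c+\nu]$. Each segment also has local background demand $B$, with preferences uniform on $[0,\nu]\times[1,2]$.

For shares in $[1/4,3/4]$, every equilibrium has $0\le\delta_e\le4(B+n)$, as in Lemma 2(a). Background agents therefore never carpool and never pay a toll of $1$ or more. Their total payment is at most $4\nu EB(B+n)$.

Use the optimal integer prices as solo tolls, with shares $1/2$. Where the toll is positive, the background uses the ordinary lane, so $\delta_e\ge2(B-n)=2\bar v$ and solo customers pay. Almost every agent of customer $c$ drives alone when $\pi(I_c)\le v_c$. The equilibrium revenue is thus at least $R$.

Conversely, take any equilibrium with shares in $[1/4,3/4]$. Fix $\beta\in[1,2]$ and put $\pi_e=\min\{p_{e,1},\beta\delta_e\}$. An agent of customer $c$ with this $\beta$ pays at most $\pi(I_c)$. It pays only if it drives alone, which requires $\pi(I_c)\le(1+\nu)v_c$. The prices $\pi/(1+\nu)$ earn at most $R$ in the highway problem. Averaging over $\beta$ shows that the customers pay at most $(1+\nu)R$. Total revenue is therefore at most $R+1/4$.

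After normalization, $\kappa$ and $U$ are polynomially bounded. For an inverse polynomial $\varepsilon$, the largest revenue in the list of Theorem 2 lies within $1/4$ of $R$ in the original units. Rounding it recovers $R$. ∎
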